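# EXACT COMPARISON OF EXPERIMENTS FOR INTERACTING PARTICLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $N$ particles with linear mean-field interaction is observed on $[0,T]$. Its confinement $\alpha(t)$ and its interaction strength $\beta(t)$ are unknown continuous functions. We ask which other observations can be simulated from this one without knowing $\alpha,\beta$, and with what error. The smallest error is Le Cam's deficiency, and we compute it exactly for every $N$. Between two collections of systems, it is either $1$ or the smallest probability that a coupling of the initial positions fails to order two quadratic statistics. Between a system and Gaussian white noise, it is a boundary crossing probability. One system can never be turned exactly into two independent systems, and we find the sharp number of independent systems that it yields approximately. Finally, for fixed generic initial positions, linear functionals of $\beta$ have unbiased estimators from three systems of two particles, but not from one or two systems of any size.

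**Keywords and phrases:** Interacting particle systems, Le Cam deficiency, Blackwell order, squared Bessel processes, data thinning, unbiased estimation.

## 1. Introduction

Likelihood inference for large systems of interacting diffusions goes back to Kasonga (1990). Much of the later theory lets the number of particles tend to infinity, see *e.g.* Della Maestra and Hoffmann (2022) for kernel estimation of the drift and Della Maestra and Hoffmann (2023) for local asymptotic normality. Comte and Genon-Catalot (2022) study Kasonga's model with time-dependent coefficients,

$$dX_i(t)=\{\alpha(t)X_i(t)-\beta(t)[X_i(t)-X(t)]\}dt+dW_i(t),\qquad i=1,\dots,N,\quad t\in[0,T],\tag{1}$$

where the $W_i$ are independent Brownian motions, independent of the initial positions. They build adaptive estimators of $\alpha$ and of $\gamma=\alpha-\beta$, based respectively on

$$X(t)=\frac1N\sum_{i=1}^NX_i(t),\qquad V(t)=\frac1N\sum_{i=1}^N[X_i(t)-X(t)]^2 .$$

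When $\beta\equiv0$, both processes estimate the same function. In their Section 5.2, these authors observe that $V$ does better than $X$, and account for this by comparing asymptotic variances in a parametric submodel. One may wonder whether $V$ is better for every decision problem, that is, whether a copy of $X$ can be manufactured from $V$. Two questions which are trivial for independent particles have the same form. Is a larger system always more informative than a smaller one? Can one system be split into independent systems? Discarding particles does not help, as a subset of (1) does not obey (1). We therefore ask:

*Which observations can be simulated from system (1) without knowing $\alpha,\beta$, and what is the smallest possible error?*

This error is the deficiency of Le Cam (1964), and zero error is the order of Blackwell (1953). Exact results are classical for translation and linear normal experiments (Hansen and Torgersen, 1974, Torgersen, 1991). For finite-dimensional exponential families, the order is described by convolution factors (Ehm and Müller, 1983). For nonparametric diffusion models, the available results are asymptotic equivalences under smoothness conditions (Genon-Catalot *et al.*, 2002, Dalalyan and Reiß, 2006). For density estimation, Ray and Schmidt-Hieber (2018) obtain the order of magnitude of the deficiencies. For particle systems, Della Maestra and Hoffmann (2023) show that the relative entropy between independent copies of the mean-field limit and the system stays bounded. Lacker (2023) shows that $n$ of the $N$ particles are independent up to a total variation error of order $n/N$, which does not vanish when $n$ is proportional to $N$. We know of no exact deficiency for a particle system or for a nonparametric diffusion model.

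Our main tool is a monotonicity property (Proposition 2). If an experiment simulates another with error $\varepsilon$, their *observed* information processes can be coupled so that the first lies above the second at all times, with probability at least $1-\varepsilon$. In model (1) this bound is attained. We obtain the exact deficiency between any two collections of systems (Theorem 1), and between such a collection and Gaussian white noise (Theorem 2). We then show that one system is worth a sharply determined number of independent smaller ones (Theorem 3), and decide which linear functionals have unbiased estimators (Theorem 4).

Several ingredients are borrowed. The additivity of squared Bessel processes is due to Shiga and Watanabe (1973), and their change of measure by a Riccati or Sturm-Liouville equation to Pitman and Yor (1982). Splitting an observation by conditioning on a sufficient sum is the data thinning principle of Neufeld *et al.* (2024) and Dharamshi *et al.* (2025). Matching two random informations with independent noise is familiar from asymptotic equivalence, see Dalalyan and Reiß (2006). The posterior ratio in Lemma 1 is in the spirit of the converse of Verdú and Han (1994).

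Section 2 sets up the experiments and Section 3 gives the exact deficiencies. Splitting is treated in Section 4 and unbiased estimation in Section 5. Section 6 lists what remains open. All proofs are in Section 7.

## 2. Assumptions and preliminary properties

### 2.1. Parameter sets and deficiency.

The parameter is $\theta=(\theta_1,\theta_2)=(\alpha,\gamma)\in\mathcal C:=C([0,T],\mathbb R^2)$. For a continuous function $a$, we set

$$\tau_a(t)=\int_0^t\exp\Big(-2\int_0^sa(u)du\Big)ds .$$

Inequalities between vectors are coordinatewise, and inequalities between paths hold at all times of $[0,T]$. Smooth means $C^\infty$. Each statement specifies which of the following assumptions it uses.

**[A1]** The set $\Theta\subset\mathcal C$ is nonempty and open for the norm $\sup_{t\le T}|\int_0^t\theta(s)ds|$.

**[A2]** For some smooth $\theta^0$, some integer $s$ and some $\eta>0$, the set $\Theta\subset\mathcal C$ contains all smooth $\theta$ with $\|\theta-\theta^0\|_{C^s}<\eta$.

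**[A3]** The initial positions are *i.i.d.* with mean $\mu_0\ne0$, variance $\sigma_0^2>0$ and a finite fourth moment.

Assumption [A1] holds for $\mathcal C$ and for $\Theta_\tau=\{\theta:\tau_\alpha(T)<\tau\}$. It implies [A2], which also holds for Hölder and Sobolev balls.

Let $\|P-P'\|=\sup_B|P(B)-P'(B)|$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal E'=(P'_\theta)$, the deficiency is

$$\delta_\Theta(\mathcal E,\mathcal E')=\inf_{\mathsf K}\sup_{\theta\in\Theta}\|P_\theta\mathsf K-P'_\theta\|,$$

where $\mathsf K$ ranges over Markov kernels. A kernel with error $\varepsilon$ transfers any procedure from $\mathcal E'$ to $\mathcal E$, and changes its risk by at most $\varepsilon$ for losses in $[0,1]$. We write $\mathcal E\succeq\mathcal E'$ on $\Theta$ if some kernel has zero error. Two experiments are equivalent if this holds in both directions.

### 2.2. Designs and Bessel experiments.

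A *design* consists of $k$ systems (1) of sizes $N_1,\dots,N_k\geq 1$, with the same $\theta$, independent Brownian motions and a given joint law of the initial positions. If $X^{(i)},V^{(i)}$ are the empirical mean and variance of system $i$, we put

$$R=\Big(\sum_{i=1}^kN_i(X^{(i)})^2,\ \sum_{i=1}^kN_iV^{(i)}\Big),\qquad p=\Big(k,\ \sum_{i=1}^k(N_i-1)\Big),\qquad r=R(0).\tag{2}$$

More generally, for any $p\in\mathbb R_+^2$ and any random vector $r$ in $\mathbb R_+^2$, the *Bessel experiment* $\mathcal B(p,r)$ is the observation of

$$dR_j(t)=[2\theta_j(t)R_j(t)+p_j]dt+2\sqrt{R_j(t)}\,dB_j(t),\qquad R_j(0)=r_j,\quad j=1,2,\tag{3}$$

where $B_1,B_2,r$ are independent. Pathwise uniqueness holds for (3). Taking $p_2=r_2=0$ gives experiments with one unknown function.

**Proposition 1.** *Let $P_\theta$ be the law of (3).*

(i) *$P_\theta$ is the law of $\big(e^{2\int_0^t\theta_j}\,Q_j(\tau_{\theta_j}(t))\big)_{j=1,2}$, where, given $r$, the $Q_j$ are independent squared Bessel processes of dimension $p_j$ started from $r_j$.*

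(ii) *The laws $P_\theta$ are equivalent, and $dP_\theta/dP_0$ equals*

$$L^p_\theta(R)=\exp\Big\{\frac12\sum_{j=1}^2\Big(\int_0^T\theta_j\,(dR_j-p_jdt)-\int_0^T\theta_j^2R_j\,dt\Big)\Big\}.$$

(iii) *The observation of all the paths of a design is equivalent to $\mathcal B(p,r)$, with $p,r$ given by (2).*

We use the following facts on a squared Bessel process $Q$ of dimension $q$ started from $x$ (Revuz and Yor, 1999, Chapter XI, Göing-Jaeschke and Yor, 2003).

- **(F1)** For $q\ge0$, $Q(u)-x-qu$ is a martingale with variance $4xu+2qu^2$.
- **(F2)** For $q\ge2$, $Q$ has no zero in $(0,\infty)$. For $q<2$, its first zero has the law of $x/\chi^2_{2-q}$. This includes $q<0$, where $Q$ is considered only up to that zero.
- **(F3)** A sum of independent squared Bessel processes of nonnegative dimensions is a squared Bessel process, and the dimensions add.

Lastly, let $w=(w_1,w_2)$ be continuous and positive on $[0,T]$. The *white noise experiment* $\mathcal G(w)$ is the observation of

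$$dY_j(t)=\theta_j(t)dt+w_j(t)^{-1/2}dB_j(t),\qquad Y_j(0)=0,\quad j=1,2 .$$

In both kinds of experiments, the log-likelihood is a linear function of $\theta$ minus $\frac12\sum_j\int\theta_j^2I_j\,dt$. We call $I$ the *information path*. Thus $I=R$ for $\mathcal B(p,r)$ and $I=w$ for $\mathcal G(w)$.

## 3. Exact deficiencies

### 3.1. Monotonicity of the information path.

A kernel cannot increase the expected Fisher information. When the parameter is a function, the same is true path by path, and the statement is stable under simulation errors.

**Proposition 2.** *Let $\mathcal E,\mathcal E'$ be Bessel or white noise experiments with information paths $I,I'$. Assume* **[A1]** *and fix $\theta^0\in\Theta$. Suppose that a kernel satisfies $\|P_\theta\mathsf K-P'_\theta\|\le\varepsilon$ for all $\theta\in\Theta$ such that $\theta-\theta^0$ is smooth. Then the laws of $I$ and $I'$ under $\theta^0$ have a coupling such that*

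$$\mathbb P(I'\le I)\ge1-\varepsilon .$$

### 3.2. Comparison of two designs.

For random vectors $r,r'$, let

$$\kappa(r,r')=\min\mathbb P(r'\not\le r),$$

the minimum being over all couplings. It is attained, since the couplings form a compact set and $\{r'\not\le r\}$ is open. Thus $\kappa(r,r')=0$ means that $r$ is stochastically larger than $r'$.

**Theorem 1.** *Let $\mathcal E,\mathcal E'$ be two designs or two Bessel experiments, with characteristics $(p,r)$ and $(p',r')$.*

(i) *If $p'\le p$ and* **[A1]** *holds, then*

$$\delta_\Theta(\mathcal E,\mathcal E')=\kappa(r,r'),$$

*and the infimum over kernels is attained.*

(ii) *If $p'\not\le p$, then $\delta_{\mathcal C}(\mathcal E,\mathcal E')=1$.*

(iii) *Assume* **[A2]** *and $\mathbb Ee^{c|r|}+\mathbb Ee^{c|r'|}<\infty$ for some $c>0$. Then $\mathcal E\succeq\mathcal E'$ on $\Theta$ if and only if $p'\le p$ and $\kappa(r,r')=0$.*

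Parts (i) and (ii) give the deficiency on $\mathcal C$ for all designs, with no condition on the initial laws. Part (iii) covers sub-Gaussian initial positions. It shows that restricting $\theta$ to a smooth ball, however small, creates no new exact simulation.

We can now answer the first two questions of the Introduction.

**Corollary 1.** *Let $\beta\equiv0$, let $\alpha$ range over all continuous functions, and let $\mathcal X,\mathcal V$ be the observations of $X$ and of $V$. For $N\ge2$,*

$$\delta(\mathcal V,\mathcal X)=\sup_{c\in\mathbb R}\big[\mathbb P(V(0)\le c)-\mathbb P(X^2(0)\le c)\big].$$

*For $N\ge3$, $\delta(\mathcal X,\mathcal V)=1$.*

For fixed initial positions, $V$ is therefore at least as good as $X$ in every decision problem if and only if $X^2(0)\le V(0)$. Under [A3], $\delta(\mathcal V,\mathcal X)$ tends to $0$ if $\mu_0^2<\sigma_0^2$ and to $1$ if $\mu_0^2>\sigma_0^2$. The threshold in the sufficient condition of Comte and Genon-Catalot (2022, Section 5.2) is thus sharp for the comparison of experiments.

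From now on, $\mathcal E_N$ denotes one system of size $N$ with *i.i.d.* initial positions of law $\nu$.

**Corollary 2.** *If $\nu$ is Gaussian, then $\mathcal E_{N+1}\succeq\mathcal E_N$ on $\mathcal C$ for all $N\ge1$. Among centred laws with finite variance, only the Gaussian ones have this property.*

For instance, if $\nu$ is uniform on $\{-1,1\}$, then $\delta_{\mathcal C}(\mathcal E_N,\mathcal E_2)\to\mathbb P(\chi_1^2<2)-1/2\simeq0.34$. An arbitrarily large system cannot reproduce a pair of particles.

### 3.3. Comparison with Gaussian white noise.

**Theorem 2.** *Let $\mathcal E$ be a design or a Bessel experiment. Under* **[A1]**,

$$\delta_\Theta(\mathcal E,\mathcal G(w))=\sup_{\theta\in\Theta}P_\theta(w\not\le R),\qquad\delta_\Theta(\mathcal G(w),\mathcal E)=\sup_{\theta\in\Theta}P_\theta(R\not\le w).$$

Consider $\mathcal E_N$ under [A3], and let $x,v$ be the limits of $X,V$ at a given $\theta^0$. For $w=(1\mp\frac12)N(x^2,v)$, the events in Theorem 2 are the one-sided versions of the deviation events in Propositions 3 and 4 of Comte and Genon-Catalot (2022). There they serve to compare empirical and deterministic norms. Theorem 2 shows that their probabilities, maximised over a neighbourhood of $\theta^0$, are exactly the cost of replacing the particles by white noise and conversely.

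## 4. Splitting a system

### 4.1. Independent folds.

The first coordinate of $p$ counts systems. By Theorem 1, one system cannot be turned exactly into two independent ones, whatever their sizes. It can, however, be cut into fractions of a system.

**Proposition 3.** *Let $r$ be deterministic and let $\lambda_1,\dots,\lambda_L>0$ have sum $1$. There is a kernel, free of $\theta$, which turns the observation $R$ of $\mathcal B(p,r)$ into independent observations $R^{(l)}$ of $\mathcal B(\lambda_lp,\lambda_lr)$, $l=1,\dots,L$, with sum $R$.*

This allows exact cross-validation, conditionally on the initial positions. For bounded $h$, the contrast

$$\frac1{\lambda_l}\Big[\int_0^Th^2R^{(l)}_1dt-\int_0^Th\,(dR^{(l)}_1-\lambda_lp_1dt)\Big]$$

has mean $\int_0^T[(h-\alpha)^2-\alpha^2]\,\mathbb E_\theta R_1\,dt$, and is independent of the other folds. For one system, all the information on $\alpha$ lies in the single Gaussian path $X$. By contrast, a single Gaussian vector of dimension at least two with arbitrary unknown covariance cannot be split (Dharamshi *et al.*, 2024, Theorem 1).

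### 4.2. Independent systems.

Approximate splitting into true systems is possible when $\tau_\alpha(T)$ is bounded. Such a bound follows from the condition $x^2(t)\ge c_0^2$ under which Comte and Genon-Catalot (2022) derive their rates. Let $\mathcal E_n^{\otimes k}$ denote $k$ independent copies of $\mathcal E_n$.

**Theorem 3.** *Assume* **[A3]**.

(i) *If $\nu$ is Gaussian, $k\ge2$ and $kn\le N$, then*

$$\mathbb P\Big(\frac{N\mu_0^2}{\sigma_0^2+\tau}<\chi_1^2<\frac{N\mu_0^2}{\sigma_0^2}\Big)\le\delta_{\Theta_\tau}(\mathcal E_N,\mathcal E_n^{\otimes k})\le\mathbb P\Big(\chi^2_{k+1}>\frac{(N-kn)\mu_0^2}{\sigma_0^2+\tau}\Big).$$

(ii) *Let $\Theta$ be convex and satisfy* **[A2]**, *with $\tau^\star=\sup_\Theta\tau_\alpha(T)<\infty$. Let $k,n\geq1$ depend on $N$ so that*

$$\frac kN\Big(n+\frac{\sigma_0^2+\tau^\star}{\mu_0^2}\Big)\longrightarrow\ell\in[0,\infty).$$

*Then $\delta_\Theta(\mathcal E_N,\mathcal E_n^{\otimes k})$ tends to $0$ if $\ell<1$ and to $1$ if $\ell>1$.*

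Each independent system thus costs its own $n$ particles plus an overhead of $(\sigma_0^2+\tau^\star)/\mu_0^2$ particles. In (i), for fixed $k$, the error is exponentially small in the number $N-kn$ of particles given up, even when $n$ is proportional to $N$. For fixed $k$ and $n$, the two bounds have the same exponent, and $N^{-1}\log\delta_{\Theta_\tau}\to-\mu_0^2/[2(\sigma_0^2+\tau)]$.

## 5. Unbiased estimation

In this section the initial positions are fixed, so that $r$ is deterministic. An unbiased estimator is required to be integrable for each $\theta\in\Theta$, and may have infinite variance.

**Proposition 4.** *Under* **[A2]**, *the sufficient statistic $R$ is complete.*

**Theorem 4.** *Assume* **[A2]** *and $r_1,r_2>0$, and let $h\in\mathcal C$. The functional $\int_0^T(h_1\alpha+h_2\gamma)dt$ has an unbiased estimator on $\Theta$ if and only if $p_j>2$ for each $j$ such that $h_j\not\equiv0$. In that case,*

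$$\sum_{j:\,h_j\not\equiv0}\int_0^Th_j(t)\,\frac{dR_j(t)-p_jdt}{2R_j(t)}\tag{4}$$

*is the unbiased estimator with uniformly minimum variance. This variance is finite and equals $\sum_{j:\,h_j\not\equiv0}\int_0^Th_j^2\,\mathbb E_\theta[1/R_j]\,dt$.*

From one system, the coefficients of $\gamma$ in a basis of continuous functions have unbiased estimators if and only if $N\ge4$. Those of $\alpha$ and $\beta$ never do. A nonzero functional of $\beta$ needs at least three systems, and three pairs of particles suffice. The impossibility is proved by comparison with Bessel experiments of non-integer dimension.

## 6. Concluding remarks

For model (1), the comparison of experiments reduces to the comparison of information paths, and this gives exact values at every $N$. Two cases are not fully evaluated. On a smoothness ball, with $p'\le p$, the quantity $\kappa(r,r')$ is only shown to be an upper bound, although Theorem 1 (iii) decides when exact simulation is possible. On $\Theta_\tau$, with $p'\not\le p$, we have the bounds and the threshold of Theorem 3 but no closed formula. It would also be interesting to treat particles in $\mathbb R^d$, where $R$ becomes a pair of Wishart processes, and nonlinear interactions, where additivity is lost.

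## 7. Proofs

### 7.1. Proof of Proposition 1.

By Itô's formula and a deterministic time change, the process in (i) solves (3), and uniqueness in law gives (i). Part (ii) is Girsanov's theorem, localised at the exit times of bounded sets, as (3) does not explode for any $\theta$. If $p_1<0$ and $r_1>0$, we also localise $R_1$ away from $0$. Then (i) holds up to the first zero of $R_1$, and the density in (ii) is valid on the event that $R_1$ has no zero in $[0,T]$.

For (iii), let $Z$ be the vector of all positions. Let $\Pi_1$ be the orthogonal projection on the vectors that are constant within each system, and $\Pi_2=\mathrm{Id}-\Pi_1$. Then

$$dZ=(\theta_1\Pi_1+\theta_2\Pi_2)Z\,dt+dW,\qquad R_j=|\Pi_jZ|^2,\qquad\operatorname{rank}\Pi_j=p_j .$$

Hence $dR_j=2\langle\Pi_jZ,dZ\rangle+p_jdt$. It follows that $R$ solves the martingale problem of (3), and that the Girsanov likelihood of $Z$ is $L^p_\theta(R)$. The conditional law of $Z$ given $R$ is therefore free of $\theta$. □

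The stochastic integrals in $L^p_\theta$ are limits in probability of Riemann sums. This gives the identity

$$L^{p'}_\theta(R')\,L^{p''}_\theta(R'')=L_\theta^{p'+p''}(R'+R'').\tag{5}$$

### 7.2. Proof of Proposition 2.

Let $\varphi_1,\dots,\varphi_M$ be smooth real functions. Each $\varphi_l$ is attached to a coordinate $j(l)\in\{1,2\}$, and functions attached to the same coordinate have disjoint supports. With $(e_1,e_2)$ the canonical basis of $\mathbb R^2$ and $S\subset\{1,\dots,M\}$, set

$$\theta(\xi)=\theta^0+\sum_l\xi_l\varphi_le_{j(l)},\qquad G_l(I)=\int_0^T\varphi_l^2I_{j(l)}dt,\qquad\Lambda_S(I)=\sum_{l\in S}\log(1+G_l(I)).$$

**Lemma 1.** *Let $\Theta$ be any Borel subset of $\mathcal C$, and suppose that $\|P_{\theta(\xi)}\mathsf K-P'_{\theta(\xi)}\|\le\varepsilon$ whenever $\theta(\xi)\in\Theta$. There is a probability space carrying a standard Gaussian vector $\xi$, observations $Z,Z'$ with conditional laws $P_{\theta(\xi)},P'_{\theta(\xi)}$ given $\xi$, and an event $E$, such that*

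$$\mathbb P(E^c)\le\varepsilon+\mathbb P(\theta(\xi)\notin\Theta)$$

*and, for all $S$ and $y>0$, the information paths $I,I'$ of $Z,Z'$ satisfy*

$$\mathbb P\big(E,\ \Lambda_S(I')-\Lambda_S(I)>y\big)\le e^{-y/4}+\frac{32|S|}{y^2}.\tag{6}$$

Only the measurability of $\{\xi:\theta(\xi)\in\Theta\}$ is used, so the lemma also applies to every convex $\Theta$.

**Proof of Lemma 1.** Draw $\xi$, then $Z$ from $P_{\theta(\xi)}$, then $\widetilde Z$ from $\mathsf K(Z,\cdot)$. Given $\xi$, couple $\widetilde Z$ maximally with a variable $Z'$ of law $P'_{\theta(\xi)}$. The event $E=\{\widetilde Z=Z'\}$ satisfies the first bound.

As the supports are disjoint,

$$\log\frac{dP_{\theta(\xi)}}{dP_{\theta^0}}(Z)=\sum_l\Big(\xi_lU_l(Z)-\frac12\xi_l^2G_l(I)\Big)$$

for some statistics $U_l$, of which we fix finite Borel versions. Given $Z$, the $\xi_l$ are therefore independent and Gaussian, with means $U_l/(1+G_l)$ and variances $1/(1+G_l)$. Let $\pi_S(\cdot\,|Z)$ be the resulting density of $\xi_S=(\xi_l)_{l\in S}$, and define $\pi'_S$ likewise for $\mathcal E'$. Then

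$$2\log\pi_S(\xi_S|Z)=\Lambda_S(I)-H-|S|\log2\pi,\qquad2\log\pi'_S(\xi_S|Z')=\Lambda_S(I')-H'-|S|\log2\pi,$$

where $H$ and $H'$ both have the law $\chi^2_{|S|}$.

Let $\rho=\pi'_S(\xi_S|\widetilde Z)/\pi_S(\xi_S|Z)$. Given $(Z,\widetilde Z)$, the density of $\xi_S$ is still $\pi_S(\cdot\,|Z)$, so that $\mathbb E\rho=1$. On $E$,

$$\Lambda_S(I')-\Lambda_S(I)=2\log\rho+H'-H .$$

The Markov inequality gives $\mathbb P(2\log\rho>y/2)\le e^{-y/4}$. The variable $H'-H$ is centred with variance at most $8|S|$, whence $\mathbb P(H'-H>y/2)\le32|S|/y^2$. □

We turn to Proposition 2. Take a smooth $\varphi$ with compact support in $(0,T)$, such that $\int\varphi=0$ and $\int\varphi^2=1$. For $m\ge1$, apply Lemma 1 to the functions

$$\sqrt m\,\varphi(mt-iT),\qquad i=0,\dots,m-1,$$

each used once for each coordinate. They have unit $\mathbb L^2$-norm. Write $I^m,I'^m,E_m$ for the resulting objects. Since $\int\varphi=0$,

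$$\sup_{t\le T}\Big|\int_0^t(\theta_j(\xi)-\theta_j^0)ds\Big|\le m^{-1/2}\|\varphi\|_{1}\max_{l\le2m}|\xi_l|\longrightarrow0\quad\text{in probability.}$$

By [A1], $\mathbb P(\theta(\xi)\notin\Theta)\to0$. By Proposition 1 (i), $I^m$ and $I'^m$ converge in law in $\mathcal C$ to the information paths under $\theta^0$. The triples $(I^m,I'^m,\mathbf 1_{E_m})$ are thus tight. Let $(I,I',e)$ be a limit in law along a subsequence. Then $(I,I')$ has the required marginals and $\mathbb P(e=1)\ge1-\varepsilon$.

Fix $j$ and $0\le s<t\le T$. Let $S_m$ index the functions attached to coordinate $j$ with $s\le iT/m<t$. If nonnegative paths $f^m$ converge to $f$ in $\mathcal C$, then, by Riemann sums,

$$\frac Tm\Lambda_{S_m}(f^m)\to\int_s^t\log(1+f_j(u))du .$$

For $\eta>0$, the bound (6) with $y=\eta m/T$ tends to $0$. The extended continuous mapping theorem and the portmanteau theorem give

$$\mathbb P\Big(e=1,\ \int_s^t\log(1+I'_j)du-\int_s^t\log(1+I_j)du>\eta\Big)=0 .$$

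We take $\eta,s,t$ rational and use the continuity of the paths. This yields $I'\le I$ almost surely on $\{e=1\}$. □

### 7.3. Proof of Theorem 1.

By Proposition 1, we may work with Bessel experiments. The upper bounds of Theorems 1 and 3 come from the following lemma.

**Lemma 2.** *Assume $p'_2\le p_2$ and fix a coupling of $(r,r')$. Let $\Xi=0$ if $p_1'\le p_1$. Otherwise, let $\Xi$ be an independent variable of law $\chi^2_{2+p_1'-p_1}$. There is a kernel such that, for all $\theta\in\mathcal C$,*

$$\|P_\theta\mathsf K-P'_\theta\|\le\mathbb P\big(r_1'+\tau_\alpha(T)\,\Xi>r_1\ \text{ or }\ r_2'>r_2\big).\tag{7}$$

**Proof of Lemma 2.** We define a probability $\mathbb P_\theta$ as follows. Draw $(r,r')$, and let $R'$ solve (3) with dimension $p'$ and initial value $r'$. If $r'\not\le r$, set $\zeta=0$. If $r'\le r$, let $D$ solve (3) with dimension $p-p'$, initial value $r-r'$ and new independent Brownian motions. In this second case, set $\zeta=\infty$ if $p_1'\le p_1$, and let $\zeta$ be the first zero of $D_1$ otherwise.

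Put $R(0)=r$ and $R=R'+D$ up to time $\zeta$. After $\zeta$, continue $R$ by (3), with dimension $p$ and further independent Brownian motions. The coordinate $R_j$ has drift $2\theta_jR_j+p_j$ and bracket $4R_jdt$, and the cross bracket vanishes. So $R$ has law $P_\theta$, while $R'$ has law $P'_\theta$.

Let $F=\{\zeta>T\}$. By Section 7.1 and (5), for each Borel set $B$,

$$\mathbb P_\theta(R'\in B,\,F)=\mathbb E_0\big[L^{p'}_\theta(R')L_\theta^{p-p'}(D)\mathbf 1_B(R')\mathbf 1_F\big]=\mathbb E_0\big[L^p_\theta(R)\mathbf 1_B(R')\mathbf 1_F\big].$$

Let $\mathsf K$ be the conditional law of $R'$ given $R$ under $\mathbb P_0$. Then

$$P_\theta\mathsf K(B)=\mathbb E_0\big[L_\theta^p(R)\mathbf 1_B(R')\big]\ge\mathbb P_\theta(R'\in B,\,F)\ge P'_\theta(B)-\mathbb P_\theta(F^c).$$

Thus $\|P_\theta\mathsf K-P'_\theta\|\le\mathbb P_\theta(F^c)$. By the time change of Proposition 1 (i) and (F2), this probability is the right-hand side of (7). □

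♦ **Proof of (i).** Lemma 2 with an optimal coupling gives a kernel with error at most $\kappa(r,r')$ on $\mathcal C$. Conversely, let a kernel have error $\varepsilon$ on $\Theta$. The coupling of Proposition 2, read at time $0$, shows that $\kappa(r,r')\le\varepsilon$.

♦ **Proof of (ii).** Let $p_j'>p_j$, and let a kernel have error at most $\varepsilon$ for all smooth $\theta$. Given $U>1$, choose a constant $\theta^0$ with $\tau_{\theta^0_j}(T)=U$. Propositions 1 (i) and 2 give a coupling in which $Q'_j\le Q_j$ on $[0,U]$ with probability at least $1-\varepsilon$.

By (F1), given $r$, we have $\mathrm{Cov}(Q_j(u),Q_j(v))=4r_ju+2p_ju^2$ for $u\le v$. Hence $\int_1^UQ_j(u)u^{-2}du$ has conditional mean $p_j\log U+r_j(1-1/U)$ and conditional variance at most $8r_j+4p_j\log U$. Therefore

$$\frac1{\log U}\int_1^U\frac{Q_j(u)}{u^2}du\longrightarrow p_j\quad\text{in probability as }U\to\infty .$$

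The same functional of $Q_j'$ tends to $p_j'>p_j$. So the probability that $Q'_j\le Q_j$ on $[0,U]$ tends to $0$, uniformly over couplings, and $\varepsilon\ge1$.

♦ **Proof of (iii).** Sufficiency follows from (i) with $\Theta=\mathcal C$. For necessity, let $P_\theta\mathsf K=P'_\theta$ on $\Theta$, let $\theta^0$ be as in [A2], and let $h\in\mathcal C$ be smooth. We claim that $z\mapsto\mathbb E_{\theta^0+zh}f(R)$ is real analytic on $\mathbb R$ for each bounded Borel $f$.

Fix $z_0$ and put $\theta=\theta^0+z_0h$. Then

$$\mathbb E_{\theta+zh}f(R)=\mathbb E_\theta\big[f(R)\exp(zM-z^2G/2)\big],$$

where, under $P_\theta$, $M$ is the terminal value of a continuous local martingale with bracket $G=\sum_j\int_0^Th_j^2R_jdt$. For $2cu<1$, we have

$$\mathbb E[e^{cQ_j(u)}|r]=(1-2cu)^{-p_j/2}\exp\{cr_j/(1-2cu)\}.$$

The assumption on $r$ and Jensen's inequality give $\mathbb E_\theta e^{cG}<\infty$ for small $c>0$. By the Cauchy-Schwarz inequality, $\mathbb E_\theta e^{\pm cM}\le(\mathbb E_\theta e^{2c^2G})^{1/2}$. The expectation above is thus holomorphic near $z=0$, which proves the claim. The same holds in $\mathcal E'$.

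For each Borel set $B$, the function $z\mapsto P_{\theta^0+zh}\mathsf K(B)-P'_{\theta^0+zh}(B)$ is analytic and vanishes near $0$, hence everywhere. So $\mathsf K$ is exact for all smooth $\theta$. The proof of (ii) gives $p'\le p$. Proposition 2, with $\Theta=\mathcal C$, base point $0$ and $\varepsilon=0$, gives $\kappa(r,r')=0$. □

### 7.4. Proof of Corollaries 1 and 2.

Let $r,r'$ be real, with distribution functions $F,F'$, and let $s=\sup_c[F(c)-F'(c)]$. Any coupling satisfies $\mathbb P(r'>r)\ge s$. For $U$ uniform on $(0,1)$, the variables $r'=F'^{-1}(U)$ and $r=F^{-1}(U+s\bmod1)$ satisfy $r'\le r$ when $U<1-s$. This gives the classical formula $\kappa(r,r')=s$.

When $\beta\equiv0$, Proposition 1 shows that $\mathcal X$ and $\mathcal V$ are equivalent to Bessel experiments with one unknown function. Their dimensions are $1$ and $N-1$, and their initial values are $NX^2(0)$ and $NV(0)$. Corollary 1 follows from Theorem 1.

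For $\mathcal E_N$, we have $p=(1,N-1)$. If $\nu=\mathcal N(\mu_0,\sigma_0^2)$, then $r_1$ is the square of a $\mathcal N(\sqrt N\mu_0,\sigma_0^2)$ variable and $r_2$ is an independent $\sigma_0^2\chi^2_{N-1}$ variable. Both are stochastically nondecreasing in $N$, and Theorem 1 (i) applies.

Conversely, let $\nu$ be centred with variance $\sigma_0^2$, and let $\mathcal E_{N+1}\succeq\mathcal E_N$ for all $N$. The variables $NX^2(0)$ are stochastically nondecreasing and all have mean $\sigma_0^2$. So they have a common law, which is $\sigma_0^2\chi_1^2$ by the central limit theorem. Taking $N=1$ and $N=2$, the characteristic function $g$ of $\nu$ satisfies

$$\operatorname{Re}g(t)=e^{-\sigma_0^2t^2/2},\qquad\operatorname{Re}\big(g(t)^2\big)=e^{-\sigma_0^2t^2}.$$

Thus $\operatorname{Im}g=0$ and $\nu$ is Gaussian.

In the example following Corollary 2, $r'$ is uniform on $\{(2,0),(0,2)\}$, $r_1$ converges in law to $\chi_1^2$ and $r_2\to\infty$ in probability. The scalar formula for $\kappa(r_1,r_1')$ gives the stated limit. □

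### 7.5. Proof of Theorem 2.

A deterministic path has only one coupling with $R$. Proposition 2, applied at each $\theta^0\in\Theta$, therefore gives both lower bounds. For the upper bounds, let $B'$ be a planar Brownian motion independent of the observation.

• From $R$ to $Y$. Let $\zeta=\inf\{t:w(t)\not\le R(t)\}\wedge T$ and

$$\widetilde Y_j(t)=\int_0^{t\wedge\zeta}\frac{dR_j-p_jds}{2R_j}+\int_0^{t\wedge\zeta}\Big(\frac1{w_j}-\frac1{R_j}\Big)^{1/2}dB_j'.$$

The laws $P_\theta$ being equivalent, this defines a kernel free of $\theta$. Add $\int_{t\wedge\zeta}^t(\theta_jds+w_j^{-1/2}dB'_j)$ to $\widetilde Y_j(t)$. The resulting coordinates have drifts $\theta_j$, brackets $dt/w_j$ and no cross bracket. By Lévy's theorem, they have the law of $Y$. The added terms vanish on $\{w\le R\}$, so the error is at most $P_\theta(w\not\le R)$.

• From $Y$ to $R$. Draw $r$ independently and solve

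$$d\widetilde R_j=2\rho_j\,dY_j+p_jdt+2\big(\widetilde R_j^+-\rho_j^2/w_j\big)^{1/2}dB'_j,\qquad\rho_j=\min(\widetilde R_j^+,w_j),\quad\widetilde R(0)=r .$$

After substituting for $dY_j$, each equation is scalar, with a Lipschitz drift and $1/2$-Hölder diffusion coefficients, uniformly in $t$. By the Yamada-Watanabe theorem, it has a unique strong solution. Since the laws of $Y$ are equivalent, the same functional of $(r,Y,B')$ is the solution for every $\theta$.

This solution is nonnegative, because $d\widetilde R_j=p_jdt$ when $\widetilde R_j<0$. Computing its brackets gives

$$d\widetilde R_j=[2\theta_j\min(\widetilde R_j,w_j)+p_j]dt+2\widetilde R_j^{1/2}d\widetilde B_j$$

for a planar Brownian motion $\widetilde B$, possibly on an enlarged space. Let $R$ solve (3) with the same $r$ and $\widetilde B$. By pathwise uniqueness, $\widetilde R=R$ up to the first time at which $R(t)\not\le w(t)$. The error is thus at most $P_\theta(R\not\le w)$. □

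### 7.6. Proof of Proposition 3.

Take independent $R^{(l)}$ with the stated laws. By (F3) and Proposition 1 (i), their sum $R$ has law $P_\theta$. By (5), their joint likelihood is $L^p_\theta(R)$. Their conditional law given $R$ is therefore free of $\theta$, and it is the required kernel. □

**Remark 1.** For two folds, the ratio $J=R^{(1)}_j/R_j$ is a time-changed Jacobi diffusion, as in Warren and Yor (1998). Up to the first zero of $R_j$, Itô's formula gives

$$dJ=\frac{p_j(\lambda_1-J)}{R_j}dt+2\Big(\frac{J(1-J)}{R_j}\Big)^{1/2}dB',\qquad J(0)=\lambda_1,$$

with $B'$ independent of the Brownian motion driving $R_j$. This equation does not involve $\theta$.

### 7.7. Proof of Theorem 3.

Here $p=(1,N-1)$ and $p'=(k,k(n-1))$.

♦ **Proof of (i).** We can write $r_1=Q(\sigma_0^2)$ and $r_1'=Q'(\sigma_0^2)$, where $Q,Q'$ are squared Bessel processes of dimensions $1$ and $k$, started from $N\mu_0^2$ and $kn\mu_0^2$. Couple them as in Lemma 2. Thus $Q=Q'+D$ up to the first zero $\zeta$ of a process $D$ of dimension $1-k$ started from $(N-kn)\mu_0^2$. By the Markov property of $D$ at time $\sigma_0^2$ and (F2),

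$$\mathbb P(r_1-r_1'\ge\tau\Xi)\ge\mathbb P(\zeta>\sigma_0^2+\tau)=\mathbb P\Big(\chi^2_{k+1}<\frac{(N-kn)\mu_0^2}{\sigma_0^2+\tau}\Big).$$

Independently, we couple $r_2\sim\sigma_0^2\chi^2_{N-1}$ and $r_2'\sim\sigma_0^2\chi^2_{k(n-1)}$ so that $r_2'\le r_2$. Lemma 2 gives the upper bound.

For the lower bound, take $\theta^0$ with $\tau_{\alpha^0}(T)=u<\tau$. As $k\ge2$, the process $R_1'$ has no zero in $(0,T]$. The process $R_1$ has one with probability at least that of the first zero of $Q$ falling in $(\sigma_0^2,\sigma_0^2+u]$. By Proposition 2 and (F2),

$$\delta_{\Theta_\tau}\ge\mathbb P\big(\sigma_0^2<N\mu_0^2/\chi_1^2\le\sigma_0^2+u\big).$$

It remains to let $u\uparrow\tau$.

♦ **Proof of (ii).** In a system of size $n$, the variables $nX^2(0)$ and $nV(0)$ have means $n\mu_0^2+\sigma_0^2$ and $(n-1)\sigma_0^2$. By [A3], their variances are $O(n)$. Since $kn=O(N)$,

$$r=N(\mu_0^2,\sigma_0^2)+O_P(\sqrt N),\qquad r'=k\big(n\mu_0^2+\sigma_0^2,\ (n-1)\sigma_0^2\big)+O_P(\sqrt N).\tag{8}$$

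Let $\ell<1$. Then $\limsup kn/N<1$, so that $p_2'\le p_2$ for large $N$. Moreover, $\Xi=k+O_P(\sqrt N)$. With $r,r'$ independent and $\tau_\alpha(T)$ replaced by $\tau^\star$, the bound (7) tends to $0$ by (8).

Let $\ell>1$. Passing to subsequences, we may assume that $k/N\to a$ and $kn/N\to b$. Then $b\mu_0^2+a(\sigma_0^2+\tau^\star)>\mu_0^2$. Take a point of $\Theta$ at which $\tau_\alpha(T)$ is close to $\tau^\star$, and move it slightly towards the centre of the ball in [A2]. By convexity, we obtain $\theta^1=(\alpha^1,\gamma^1)$ such that $\Theta$ contains all smooth perturbations of $\theta^1$ with small $C^s$-norm, and

$$b\mu_0^2+a(\sigma_0^2+\tau_{\alpha^1}(T))>\mu_0^2 .$$

Define

$$f(t)=e^{2\int_0^t\alpha^1}\mu_0^2,\qquad g(t)=e^{2\int_0^t\alpha^1}\big[b\mu_0^2+a(\sigma_0^2+\tau_{\alpha^1}(t))\big].$$

As $g(T)>f(T)$, there are an interval $J$ and constants $c,c'$ with $f\le c<c'\le g$ on $J$.

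Fix $m$ smooth functions with unit $\mathbb L^2$-norm and disjoint supports in $J$. Multiply them by $N^{-1/2}$, attach them to the first coordinate, and apply Lemma 1 at $\theta^1$ with $\varepsilon=\delta_\Theta+1/N$. As $N\to\infty$, we have $\mathbb P(\theta(\xi)\notin\Theta)\to0$. By (8), Proposition 1 (i), (F1) and Doob's inequality, $R_1/N\to f$ and $R_1'/N\to g$ uniformly, in probability.

Let $S=\{1,\dots,m\}$ and $\eta=\frac12\log\frac{1+c'}{1+c}>0$. Then $\mathbb P(\Lambda_S(R')-\Lambda_S(R)>m\eta)\to1$, and (6) gives

$$\liminf_{N\to\infty}\delta_\Theta\ge1-e^{-m\eta/4}-\frac{32}{m\eta^2}.$$

We conclude by letting $m\to\infty$. □

### 7.8. Proof of Proposition 4.

Let $g^1,\dots,g^m\in\mathcal C$ be smooth and put $g=\sum_iz_ig^i$. For $z$ near $0$, the equations

$$b_j'+2\theta^0_jb_j+b_j^2=2g_j,\qquad b_j(T)=0,\qquad j=1,2,$$

have smooth solutions on $[0,T]$, which tend to $0$ in $C^s$ as $z\to0$. So $\theta^0+b\in\Theta$ for small $z$. As $r$ is deterministic, integration by parts gives

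$$\frac{L^p_{\theta^0+b}(R)}{L^p_{\theta^0}(R)}=c(z)\exp\Big(-\sum_{i=1}^mz_i\int_0^T\langle g^i,R\rangle dt\Big)$$

with a constant $c(z)>0$.

Suppose that $\mathbb E_\theta f(R)=0$ on $\Theta$. The images of $f^+dP_{\theta^0}$ and $f^-dP_{\theta^0}$ under $R\mapsto(\int\langle g^i,R\rangle dt)_{i\le m}$ have the same finite Laplace transform near $0$, so they are equal. The events depending on finitely many such integrals form an algebra which generates the Borel $\sigma$-field of $\mathcal C$. Hence $f=0$ almost surely. □

### 7.9. Proof of Theorem 4.

♦ **Existence.** Let $Q$ have dimension $q>2$ and start from $x>0$. Then $\log Q(u)-(q-2)\int_0^uds/Q(s)$ is a local martingale. Localisation and Jensen's inequality give

$$(q-2)\,\mathbb E\int_0^u\frac{ds}{Q(s)}\le\log\Big(1+\frac{qu}x\Big).$$

By Proposition 1 (i), $\int_0^Tdt/R_j=\int_0^{\tau_{\theta_j}(T)}du/Q_j$, which is thus integrable if $p_j>2$. The error of (4) is $\sum_j\int_0^Th_jR_j^{-1/2}dB_j$, the terminal value of a square integrable martingale. This gives unbiasedness and the variance. Optimality follows from Proposition 4 and the Lehmann-Scheffé theorem.

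♦ **Nonexistence.** By symmetry of (3), suppose that $h_1\not\equiv0$ and $p_1\le2$, and that an unbiased estimator exists. By sufficiency, we may take it to be a function of $R$. Fix $\theta_2=\theta_2^0$ and integrate out $R_2$. We obtain a statistic $S(R_1)$ which is unbiased for $\psi(\alpha)=\int h_1\alpha\,dt$ for all $\alpha$ in a smooth ball around $\alpha^0$.

• Step 1: comparison with a larger dimension. Let $q>2$. Add to $R_1$ an independent solution of (3) with the same $\alpha$, dimension $q-p_1$ and initial value $0$. The sum $R^q$ has dimension $q$, and it is sufficient for the pair by (5). So $\mathbb E[S(R_1)|R^q]$ is an unbiased estimator based on $R^q$. By Proposition 4, it coincides with (4). Working from now on under $\alpha^0$, we have

$$\mathbb E[S(R_1)-\psi(\alpha^0)\,|\,R^q]=M(T),\qquad M(t)=\int_0^th_1(R^q)^{-1/2}dB,$$

where $B$ drives $R^q$ and $M$ is a square integrable martingale.

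• Step 2: a tail bound free of $q$. This is a quantitative form of an argument of Azéma *et al.* (1980). For $y>0$, let $\phi_y(x)=x^2/y$ if $|x|\le y$, and $\phi_y(x)=2|x|-y$ otherwise. This function is convex. Let $\sigma=\inf\{t:|M(t)|=y\}\wedge T$. By the Markov inequality and two applications of Jensen's inequality,

$$\begin{aligned}\mathbb P(\langle M\rangle_T>y^2)&\le\mathbb P(|M(\sigma)|=y)+\mathbb P(\langle M\rangle_\sigma>y^2)\le\frac2{y^2}\mathbb EM(\sigma)^2\\&=\frac2y\mathbb E\phi_y(M(\sigma))\le\frac2y\mathbb E\phi_y\big(S(R_1)-\psi(\alpha^0)\big).\end{aligned}\tag{9}$$

The last term does not depend on $q$. It is $o(1/y)$ as $y\to\infty$, by dominated convergence.

Choose $c>0$ and $0<t_1<t_2\le T$ with $|h_1|\ge c$ on $[t_1,t_2]$, and let $u_i=\tau_{\alpha^0}(t_i)$. Then $\langle M\rangle_T\ge c^2\int_{u_1}^{u_2}du/Q^q(u)$, where $Q^q$ has dimension $q$ and starts from $r_1$. By (F3), $Q^q$ has the law of $|\omega|^2+D$. Here $\omega$ is a planar Brownian motion with $|\omega(0)|^2=r_1$, and $D$ has dimension $q-2$ and starts from $0$. As $q\downarrow2$, $D\to0$ uniformly on $[0,u_2]$ in probability, by (F1). Since $\omega$ does not vanish, (9) and the portmanteau theorem give

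$$\mathbb P(H>y^2)=o(1/y),\qquad\text{where }H=\int_{u_1}^{u_2}\frac{du}{|\omega(u)|^2}.$$

By dominated convergence, as $z\downarrow0$,

$$\mathbb E\big(1-e^{-z^2H/2}\big)=\int_0^\infty xe^{-x^2/2}\,\mathbb P(H>x^2/z^2)\,dx=o(z).\tag{10}$$

• Step 3: contradiction. The process $\log|\omega|$ is a local martingale with bracket $\int|\omega|^{-2}du$. So $|\omega(u)|^z\exp(-\frac{z^2}2\int_{u_1}^u|\omega|^{-2})$ is a local martingale on $[u_1,u_2]$. It is dominated by $\sup_{u\le u_2}|\omega(u)|^z$, hence is a martingale. Therefore, for $0<z\le1$,

$$\begin{aligned}\mathbb E|\omega(u_2)|^z-\mathbb E|\omega(u_1)|^z&=\mathbb E\big[|\omega(u_2)|^z(1-e^{-z^2H/2})\big]\\&\le2\,\mathbb E\big(1-e^{-z^2H/2}\big)+2^{-1/z}\,\mathbb E|\omega(u_2)|^2,\end{aligned}$$

where we split according to whether $|\omega(u_2)|\le2^{1/z}$. By (10), the right-hand side is $o(z)$. Dividing by $z$ and letting $z\downarrow0$, we get $\mathbb E\log|\omega(u_2)|\le\mathbb E\log|\omega(u_1)|$.

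On the other hand, averaging the logarithm over circles gives

$$\mathbb E\log|\omega(u)|=\tfrac12\,\mathbb E\log\max(r_1,u\chi_2^2),$$

which is strictly increasing in $u$. This contradiction ends the proof. □
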